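# Maximizing the Diversity of Exposure in Metric Opinion Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can counter filter bubbles by recommending a few articles to selected users and letting them spread. Matakos et al. formalized this task for opinions on a line, where the objective is submodular. We show that their diversity score is the length of a shortest tour through the viewpoints a user has seen, in a suitable metric. We then let opinions lie in an arbitrary metric space. Submodularity is lost, and the greedy algorithm can miss the optimum by a polynomial factor already in the plane.

We give a randomized polynomial-time algorithm for independent cascades with a budget and attention bounds. In every metric space it obtains, in expectation, a $(1/3-\epsilon)$ fraction of the optimal tour diversity. The same output approximates Steiner-tree, spanning-tree and Weitzman diversity within $1/3$, $1/4$ and $1/8$, up to $\epsilon$. It is NP-hard to achieve $0.388$ for tours or $0.317$ for spanning trees. The guarantees follow from one theorem: scores that admit an *$(\alpha,\beta)$-novelty certificate* can be approximated within $1/(\alpha+\beta)-\epsilon$. This factor is optimal for the class unless NP = RP.

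## 1 Introduction

Public debates rarely have a single axis. Two articles may agree on the economy and clash on immigration, and recommender systems commonly describe content by vectors with hundreds of coordinates. A feed that looks balanced on a left-to-right scale can still omit most of what is being said.

Matakos, Aslay, Galbrun and Gionis [1] proposed to diversify feeds through information propagation. The platform assigns a limited number of items to seed users, and each item spreads according to its own probabilities. Every user is then scored by how well the items she receives cover the interval $[-1,1]$. This score is submodular, so a greedy algorithm run on sampled *reverse co-exposure sets* (RC-sets) gives a $(1/2-\epsilon)$-approximation. Among the directions left open in [1] are other diversity functions and richer propagation models.

We ask whether a constant guarantee survives when opinions are not confined to a line. Both the score of [1] and that of its preliminary version [2] turn out to be traveling-salesman lengths, so they extend to any metric space. The analysis does not extend. An item far from everything a user has read may lie on her current tour and have marginal gain zero, although many such items together would lengthen the tour greatly.

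Our approach replaces marginal gain by *novelty*, the distance from an item to the closest viewpoint the user has already seen. We learn a random assignment against which no feasible assignment is much more novel than the random assignment is against an independent copy of itself. Negative dependence in the rounding then converts this equilibrium property into an approximation guarantee.

Our contributions are the following.

- We give, to our knowledge, the first constant-factor approximations for diversity of exposure under tour, tree and Weitzman scores in general metric spaces. One algorithm serves all of these scores and never evaluates any of them.
- We identify a class of scores, containing all non-negative monotone submodular ones, and determine its approximation threshold exactly. We also prove hardness bounds close to our guarantees for tours and spanning trees.
- The algorithm is scalable. It uses each RC-set once and discards it. Apart from sampling and novelty queries, its time is nearly linear in the total size of these sets.
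- The guarantee extends to submodular threshold models. In a regret form, it also holds when probabilities and leanings change between rounds.

| Score | Expected guarantee, up to $\epsilon$ | NP-hard above |
|---|---|---|
| Class of $(\alpha,\beta)$-certified scores | $1/(\alpha+\beta)$ | $1/(\alpha+\beta)$ |
| Tour | $1/3$ | $(e-1)/(2e-1)\approx 0.3873$ |
| Spanning tree | $1/4$ | $(1-1/e)/2\approx 0.3161$ |
| Steiner tree | $1/3$ | not studied here |
| Weitzman | $1/8$ | not studied here |

The matching bound in the first row uses a score built for that purpose. We do not determine the exact thresholds of the four geometric scores, and we do not improve the factor for the original score of [1].

## 2 Related work

**Exposure and influence maximization.** The model of [1] builds on independent cascades [3] and reverse sampling [4]. For its submodular score, continuous greedy raises the factor to $1-1/e-\epsilon$ [5]. Garimella et al. [6] and Becker et al. [7] study non-submodular exposure objectives for a fixed number of campaigns, without a geometry on opinions.

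**Metric diversity.** Halldórsson et al. [8] select $k$ points from one metric space so as to maximize their tour, Steiner tree or spanning tree. They obtain factors $1/3$, $1/3$ and $1/4$. Their setting corresponds to a single user and no network. We obtain the same three factors when each recommendation reaches many users at random and attention bounds apply. Weitzman's measure [9] originates in the economics of biodiversity.

For a single Steiner tree under a matroid constraint, Gupta et al. [10] give a logarithmic factor. They also note that tree embeddings approximate Steiner cost by a submodular function within a logarithmic factor. This yields the best earlier guarantee we know for our problem with tour or tree scores. It cannot be made constant, because no submodular function approximates Steiner cost within a constant in general [11].

**Techniques.** Bounding a tour by a sampled tour plus nearest-neighbor detours comes from Shmoys and Talwar [12]. Our certificates are close to strict cost shares [13] and to the cost-sharing bounds on correlation gaps of Agrawal et al. [14]. Passing from such inequalities to guarantees for no-regret play is the smoothness method [15, 16]. Our weight update follows Component Hedge [17]. The rounding is pivotal sampling [18, 19], whose negative dependence is known [20]; we reprove the part we need. The reductions follow Feige [21] and Barman et al. [22].

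## 3 Problem definition

**Notation.** The input has a directed graph $G=(V,E)$ with $n$ users, a set $H$ of $h$ items, and a probability $p^i_{uv}$ for each item $i$ and edge $(u,v)$. A leaning function $\ell$ maps users and items into a metric space with distance $d$. We write $S+z$ and $S-z$ for adding and removing an element.

**Assignments.** Let $\mathcal E=V\times H$ and $\mathcal E_u=\{u\}\times H$. We are given a budget $1\le k\le nh$ and attention bounds $k_u\ge 1$, all integers. An assignment $A\subseteq\mathcal E$ is *feasible* if $|A|\le k$ and $|A\cap\mathcal E_u|\le k_u$ for all $u$.

**Cascade model.** Item $i$ starts at the seeds $A_i=\{u:(u,i)\in A\}$. It spreads as an independent cascade with probabilities $p^i$, independently of other items. The random set of items that reach $v$, including those assigned to $v$, is $I_v(A)$.

**Quantifying diversity of exposure.** Each user has a score $f_v:2^H\to\mathbb R_{\ge0}$. For the geometric scores, user $v$ has a finite set $B_v$ of initial viewpoints containing $\ell(v)$, by default $B_v=\{\ell(v)\}$. Put $P_v(I)=B_v\cup\{\ell(i):i\in I\}$. Then $f_v(I)$ is one of the following functions of $P=P_v(I)$:

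- $\mathrm{tour}(P)$, the length of a shortest closed tour through $P$;
- $\mathrm{mst}(P)$, the weight of a minimum spanning tree of $P$;
- $\mathrm{st}(P)$, the infimum weight of a tree containing $P$, with other points of the space allowed as vertices;
- $\mathrm{wz}(P)$, Weitzman's diversity, the maximum of $\sum_{j\ge2}d(p_j,\{p_1,\dots,p_{j-1}\})$ over all orderings of $P$.

The score of [2] is the range of the leanings seen, which is half the tour length on the line. The score of [1] is $1-\frac14\sum_j(\ell_{j+1}-\ell_j)^2$, where $\ell_1<\ell_2<\cdots$ lists $\{-1,1,\ell(v)\}\cup\{\ell(i):i\in I\}$. It is a tour length too.

**Lemma 1.** *Join the endpoints of $[-1,1]$ into a circle, and set $d(x,y)=a(1-a)$ with $a=|x-y|/2$. Then $d$ is a metric. With $B_v=\{\ell(v),\pm1\}$, the score of [1] equals $\mathrm{tour}(P_v(I))$.*

*Proof.* Cut the circle at two independent uniform points. The points $x$ and $y$ fall in different arcs with probability $2d(x,y)$, which gives the triangle inequality. Every tour crosses each cut that splits $P$ at least twice, and the tour in cyclic order crosses it exactly twice. That tour is therefore shortest. With $a_j=(\ell_{j+1}-\ell_j)/2$, its length is $\sum_j a_j(1-a_j)=1-\sum_j a_j^2$. ∎

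**Problem 1 (Diversity Exposure Maximization).** *Find a feasible assignment $A$ that maximizes*
$$F(A)=\sum_{v\in V}\mathbb E\big[f_v(I_v(A))\big].$$

We denote the optimal value by $\mathrm{OPT}$.

## 4 Theoretical analysis

### 4.1 Novelty certificates

The following property takes the place of submodularity.

**Definition 1.** Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-novelty certificate* for $f_v$ consists of numbers $\nu_v(i,I)\ge0$, for $I\subseteq H$ and $i\notin I$, such that:

- **(C1)** $\nu_v(i,I)$ is non-increasing in $I$;
- **(C2)** $\sum_{i\in I}\nu_v(i,I-i)\le f_v(I)$ for all $I$;
- **(C3)** $f_v(J)\le\alpha f_v(I)+\beta\sum_{i\in J\setminus I}\nu_v(i,I)$ for all $I,J$.

An instance is *$(\alpha,\beta)$-certified* if every $f_v$ has such a certificate and the $\nu_v$ can be evaluated in polynomial time. The scores need not be monotone or efficiently computable.

**Lemma 2.** *The nearest-neighbor novelty $\nu_v(i,I)=d(\ell(i),P_v(I))$ is a $(1,2)$-certificate for $\mathrm{tour}$ and for $2\,\mathrm{st}$, a $(2,2)$-certificate for $\mathrm{mst}$, and a $(4,4)$-certificate for $\mathrm{wz}$. The marginal gains of a non-negative monotone submodular score form a $(1,1)$-certificate.*

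*Proof.* For submodular scores, the three conditions are standard consequences of diminishing returns. For the geometric scores, (C1) is clear. Put $P=P_v(I)$ and $Q=P_v(J)$. We use the usual inequalities $\mathrm{mst}\le\mathrm{tour}\le2\,\mathrm{st}\le2\,\mathrm{mst}$.

In (C2), an item contributes only if its leaning lies outside $B_v$ and is shared by no other item of $I$. The sum is thus at most $\sum_{p\in P-\ell(v)}d(p,P-p)$. Root a minimum spanning tree at $\ell(v)$ and charge each point to its parent edge. This bounds the sum by $\mathrm{mst}(P)$, hence also by $\mathrm{tour}(P)$ and $2\,\mathrm{st}(P)$. Any ordering that starts at $\ell(v)$ bounds it by $\mathrm{wz}(P)$.

For (C3), let $D=\sum_{q\in Q}d(q,P)$, so that $D\le\sum_{i\in J\setminus I}\nu_v(i,I)$. Attaching each point of $Q$ to its nearest point of $P$ gives $\mathrm{st}(Q)\le\mathrm{st}(P)+D$. Doubling these attachments and taking shortcuts gives
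$$\mathrm{mst}(Q)\le\mathrm{tour}(Q)\le\mathrm{tour}(P)+2D\le2\,\mathrm{mst}(P)+2D .$$

It remains to treat $\mathrm{wz}$. Let $\rho_2,\rho_3,\dots$ be the insertion distances of an optimal ordering of $Q$. Order $P$ by repeatedly taking the point farthest from those already taken, with insertion distances $\delta_2\ge\delta_3\ge\cdots$.

Fix $s>0$. Let $Q_s$ contain the first point of $Q$ and the points with $\rho_j>s$. These points are pairwise more than $s$ apart. Let $P_s$ contain the first point of $P$ and the points with $\delta_j>s/4$. Every point of $P$ is within $s/4$ of $P_s$. So each $q\in Q_s$ with $d(q,P)\le s/4$ is within $s/2$ of some point of $P_s$, and no two such $q$ share that point. Therefore
$$|Q_s|-1\le|P_s|-1+\big|\{q\in Q:d(q,P)>s/4\}\big| .$$
Integrating over $s$ gives $\mathrm{wz}(Q)\le4\sum_j\delta_j+4D\le4\,\mathrm{wz}(P)+4D$. ∎

### 4.2 Possible-world semantics

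As in [1], a possible world $g$ keeps edge $(u,v)$ for item $i$ with probability $p^i_{uv}$, independently. The RC-set $R_{v,g}$ consists of the pairs $(u,i)$ such that $u$ reaches $v$ along the edges kept for $i$. In world $g$, user $v$ sees
$$I_v^g(A)=\{i:(u,i)\in A\cap R_{v,g}\text{ for some }u\}.$$

For a pair $z=(u,i)$, define
$$N_{v,g}(z,A)=\begin{cases}\nu_v\big(i,I^g_v(A)\big)&\text{if } i\in I_v^g(A+z)\setminus I_v^g(A),\\ 0&\text{otherwise.}\end{cases}$$
The first case holds exactly when $z\in R_{v,g}$ and $i\notin I^g_v(A)$. The expected novelty that $z$ delivers to the whole network is
$$N(z,A)=\sum_v\mathbb E_g\big[N_{v,g}(z,A)\big].$$
It vanishes when $z\in A$.

**Lemma 3.** *In an $(\alpha,\beta)$-certified instance, $N(z,A)$ is non-increasing in $A$. Moreover, for all assignments $A$ and $O$,*
$$\sum_{z\in A}N(z,A-z)\le F(A),\tag{1}$$
$$F(O)\le\alpha F(A)+\beta\sum_{z\in O}N(z,A).\tag{2}$$

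*Proof.* We argue for fixed $v$ and $g$, and then sum and take expectations. Monotonicity follows from (C1), since $I=I^g_v(A)$ grows with $A$.

A pair $z=(u,i)\in A$ contributes to (1) only if it is the unique pair of $A\cap R_{v,g}$ with item $i$. It then contributes $\nu_v(i,I-i)$, so (C2) gives (1).

Each $i\in I^g_v(O)\setminus I$ comes from a pair $z=(u,i)\in O\cap R_{v,g}$, and this pair has $N_{v,g}(z,A)=\nu_v(i,I)$. So (C3) gives (2). ∎

### 4.3 Hardness and approximation

We first show that the greedy algorithm of [1] has no constant guarantee beyond the line.

**Theorem 1.** *For every $k=s^4$ with integer $s\ge2$, there is an instance with the tour score in the Euclidean plane on which the greedy algorithm, using exact marginal gains, obtains at most $12k^{-1/4}\,\mathrm{OPT}$.*

*Proof.* All users lie at the origin and have attention bound $k$. User $u_0$ passes every item to $k-1$ followers with probability one, and $k$ further users are isolated. There is one far item at $(3,0)$. There are also $k$ grid items at $(1+js^{-3},\,j's^{-3})$, for $0\le j<s^3$ and $0\le j'<s$.

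Assigning all grid items to $u_0$ gives each of $k$ users a tour of length at least $ks^{-3}=s$. Hence $\mathrm{OPT}\ge ks$.

Greedy first assigns the far item to $u_0$ and gains $6k$. For a user who has seen only the far item, a grid item $(x,y)$ has gain
$$\sqrt{x^2+y^2}+\sqrt{(3-x)^2+y^2}-3\le y^2\le 1/k .$$
So a grid item assigned to $u_0$ gains at most $1$ in total. The far item assigned to a new isolated user gains $6$, which beats every other kind of choice. Greedy repeats this choice until the budget runs out, and ends below $12k$. ∎

Next we bound what any efficient algorithm can achieve.

**Theorem 2.** *For every $\epsilon>0$, it is NP-hard to approximate Problem 1 within*

1. *$\frac{e-1}{2e-1}+\epsilon$ for the tour score;*
2. *$\frac12(1-\frac1e)+\epsilon$ for the spanning-tree score;*
3. *$\frac1{\alpha+\beta}+\epsilon$ on $(\alpha,\beta)$-certified instances, for any fixed rational $\alpha,\beta\ge1$, even with monotone scores and nearest-neighbor novelty.*

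*This holds with all attention bounds equal to one and all probabilities in $\{0,1\}$. Unless NP = RP, no polynomial-time algorithm attains these factors in expectation.*

*Proof.* We use the following form of label cover [22, Proposition 3.2]. An instance has an $r$-uniform hypergraph, a label set $\Lambda$, and a color set $\Sigma$. For each hyperedge $\mathbf u=(u_1,\dots,u_r)$ and each $s\in[r]$, it has a map $\pi_{\mathbf u,s}:\Lambda\to\Sigma$. A vertex labeling $\sigma$ gives position $s$ of $\mathbf u$ the color $\pi_{\mathbf u,s}(\sigma(u_s))$. For all fixed $r\ge2$ and $\delta>0$, there is a constant-size $\Sigma$ for which it is NP-hard to distinguish the following cases.

- **Yes:** some labeling makes every hyperedge monochromatic.
- **No:** under every labeling, all but a $\delta$ fraction of the hyperedges have $r$ distinct colors.

*The network.* Fix a constant number $C$ of *channels* and one or two *listener types*. A type specifies, for each channel, one of two rules for drawing a set $Z\subseteq[r]$:

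- under *spread*, $Z$ is a uniformly random singleton;
- under *burst$(\rho)$*, with $\rho$ rational, $Z=[r]$ with probability $\rho$ and $Z=\emptyset$ otherwise.

For each channel $j$ and vertex $u$, create a *broadcaster* $(j,u)$ and items $(j,u,\lambda)$ for $\lambda\in\Lambda$. The budget $k$ is the number of broadcasters.

A *listener* is described by a type, a hyperedge $\mathbf u$, and a set $Z_{j,\chi}$ for each channel $j$ and color $\chi$. Choose multiplicities so that a uniformly random listener has a uniform type, an independent uniform hyperedge, and independent sets drawn by the rules of her type. Polynomially many listeners suffice, as $C$, $r$ and $|\Sigma|$ are constants.

Item $(j,u_s,\lambda)$ passes from broadcaster $(j,u_s)$ to this listener exactly when $s\in Z_{j,\pi_{\mathbf u,s}(\lambda)}$. When she receives it, we say that she *hears slot $(j,s)$*. All other probabilities are zero.

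Every user sees at most $Cr+1$ items. In each application below, scores are therefore bounded by a constant $M\ge1$ independent of $\delta$. The score of an unseeded listener will depend only on her type and the slots she hears. Take $\delta=1/(CM)$, and duplicate the listeners until there are at least $2kM$. We measure $F$ per listener. Broadcasters and directly seeded listeners then contribute at most $1$.

*Yes case.* Give each broadcaster $(j,u)$ the item $(j,u,\sigma(u))$, where $\sigma$ is the good labeling. The slots heard in channel $j$ form the set $Z_{j,\chi}$, where $\chi$ is the common color of the hyperedge. They thus follow the rule of that channel.

*No case.* Fix any feasible assignment. Call a broadcaster, and its slots, *active* if it holds one of its own items. This defines a partial labeling for each channel, which we extend arbitrarily.

At most a $C\delta$ fraction of the hyperedges repeat a color within some channel, and these contribute at most $1$. On every other hyperedge, different active slots consult different sets $Z_{j,\chi}$. Given the type, they are heard independently, with probability $1/r$ under spread and $\rho$ under burst$(\rho)$. So the value is at most $2$ plus the expected score under independent hearing, averaged over types and maximized over the set of active slots. For a monotone score we may take all slots to be active.

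We now choose the parameters. Let $\theta=1-1/e$ and $\theta_r=1-(1-1/r)^r=\theta+O(1/r)$. Let $q$ be a large perfect square; asymptotic notation refers to $q\to\infty$. Parts 1 and 2 use the shortest-path metric of a complete bipartite graph between *$a$-points* and *$b$-points*. Distances are $1$ across the sides and $2$ within a side. Users have leaning $a_0$ unless stated otherwise.

*Part 1.* Let $r=q^2$ and $p=\lceil\theta q\rceil$, with one listener type. Channels $1,\dots,q$ use spread, and the items of channel $j$ have leaning $a_j$. Channel $0$ uses burst$(p/r)$, and item $(0,u,\lambda)$ has leaning $b_u$.

A set of at least two points, with $x$ on one side and $y$ on the other, has tour length $2\max(x,y)$. Indeed, points on the same side are at distance $2$, and points of the smaller side can be inserted between those of the larger side at no cost. The Yes value is therefore at least
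$$(1-p/r)\,2q+(p/r)\,2r\ge2(1+\theta)q-2 .$$
Under independent hearing, the numbers of $a$-points and $b$-points heard are distributed as $\mathrm{Bin}(q,\theta_r)$ and $\mathrm{Bin}(r,p/r)$. Both have mean $\theta q+O(1)$ and variance at most $q$. The No value is thus at most $2\theta q+O(\sqrt q)$. The ratio tends to $\theta/(1+\theta)=(e-1)/(2e-1)$.

*Part 2.* Let $r=q$. Take $2q$ channels, whose items have leanings $a_1,\dots,a_q,b_1,\dots,b_q$ respectively. There are two listener types, with leanings $a_0$ and $b_0$. Each type uses spread for the channels on her own side and burst$(q^{-3/2})$ for the others.

Suppose a listener hears $X$ channels on her own side and $Y$ on the other. Her spanning tree weighs $2X$ if $Y=0$, and $X+Y$ otherwise. In the Yes case, $X=q$ and $\Pr[Y>0]\le q^{-1/2}$, so the value is at least $2q-o(q)$.

Under independent hearing, her expected score is $\mathbb E[X]\,(1+\Pr[Y=0])+\mathbb E[Y]$, and $\mathbb E[Y]\le\sqrt q$. Let $rn_a$ and $rn_b$ be the numbers of active slots on the two sides. For the type at $a_0$,
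$$\mathbb E[X]\le\min(n_a,\theta_rq),\qquad\Pr[Y=0]\le\exp(-n_b/\sqrt q),$$
and symmetrically for the other type. If $n_a,n_b\ge q^{3/4}$, both types score at most $\theta q+o(q)$. Otherwise one type scores $o(q)$ and the other at most $2\theta q+o(q)$. The No value is at most $\theta q+o(q)$ in either case, so the ratio tends to $\theta/2$.

*Part 3.* Use the channels and leanings of Part 1 with $p=q^2$ and $r=q^3$, but put all distinct points at distance $1$. Let $\mu(I)$ count the distinct leanings in $I$. Let $c(I)=\alpha$ if all of $a_1,\dots,a_q$ occur in $I$, and $c(I)=1$ otherwise. Give every user the monotone score
$$f(I)=p\,c(I)+\beta\max\{\mu(I)-p,\,0\}.$$
The nearest-neighbor novelty is $1$ for a new leaning and $0$ otherwise. Condition (C2) holds because $f(I)\ge\mu(I)$. Condition (C3) holds because $c(J)\le\alpha\,c(I)$ and $\mu(J)\le\mu(I)+\sum_{i\in J\setminus I}\nu_v(i,I)$.

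The Yes value is at least $\alpha p+(p/r)\beta(r-p)=(\alpha+\beta)p-\beta q$. The No value is at most $2+p+\alpha p\,\theta_r^{\,q}+\beta(q+\sqrt p)=p+o(p)$. The ratio tends to $1/(\alpha+\beta)$.

Finally, $F$ can be computed exactly in polynomial time on all these instances. Since $F\le\mathrm{OPT}$, an algorithm attaining a stated factor in expectation would, for large $q$, exceed the No bound with constant probability on Yes instances. This would imply NP = RP. ∎

## 5 Scalable approximation algorithm

We work with fractional assignments in
$$\mathcal P=\Big\{x\in\mathbb R_{\ge0}^{\mathcal E}:\ \sum_{z}x_z\le k,\quad\sum_{z\in\mathcal E_u}x_z\le k_u\text{ for all }u\Big\}.$$
Coordinates may exceed one, which simplifies the implementation.

### 5.1 Rounding fractional assignments

Fix a binary tree of depth $O(\log nh)$ whose leaves are the pairs, and in which each $\mathcal E_u$ is the leaf set of a node. For a node $b$, let $x_b$ be the sum of $x$ over its leaves, and let $y_b=x_b-\lfloor x_b\rfloor$.

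We draw bits $Y_b$ from the root down. The root bit is $1$ with probability $y_{\mathrm{root}}$. For a node $b$ with children $b'$ and $b''$, put $s=y_{b'}+y_{b''}$ and use an independent coin as follows.

- Suppose $s<1$, so that $y_b=s$. If $Y_b=0$, both children get $0$. Otherwise exactly one gets $1$, and it is $b'$ with probability $y_{b'}/s$.
- Suppose $s\ge1$, so that $y_b=s-1$. If $Y_b=1$, both children get $1$. Otherwise exactly one gets $0$, and it is $b'$ with probability $(1-y_{b'})/(2-s)$.

By induction, $\mathbb E[Y_b]=y_b$. The integers $X_b=\lfloor x_b\rfloor+Y_b$ satisfy $X_b=X_{b'}+X_{b''}$ and $X_b\le\lceil x_b\rceil$. Hence
$$\mathrm{Round}(x)=\{z\in\mathcal E:X_z\ge1\}$$
is feasible whenever $x\in\mathcal P$.

The next lemma says that the score of a rounded assignment pays for the novelty that $x$ still has against it.

**Lemma 4.** *In a certified instance, if $x\in\mathcal P$ and $A=\mathrm{Round}(x)$, then*
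$$\sum_z x_z\,\mathbb E[N(z,A)]\le\mathbb E[F(A)].$$

*Proof.* We first show that, for every leaf $z$ and every non-increasing function $\phi$ of the bits of the other leaves,
$$\mathbb E[Y_z\phi]\ge y_z\,\mathbb E[\phi].\tag{3}$$
We use induction on the number of leaves. The claim is trivial for one leaf, and also when $y_z=0$. Take sibling leaves $b',b''$ with parent $b$. Deleting them leaves the same process on a smaller tree.

If $z\notin\{b',b''\}$, condition on the coin at $b$. Both deleted bits are then non-decreasing functions of $Y_b$, so the induction hypothesis applies.

Otherwise, by symmetry, let $z=b'$. Write $\phi=\phi(Y_{b''},Z)$, where $Z$ collects the remaining leaf bits. If $s<1$, then $Y_z=1$ forces $Y_{b''}=0$. The induction hypothesis at $b$ gives
$$\mathbb E[Y_z\phi]=\frac{y_z}{s}\,\mathbb E[Y_b\,\phi(0,Z)]\ge y_z\,\mathbb E[\phi(0,Z)]\ge y_z\,\mathbb E[\phi].$$
If $s\ge1$, then $Y_z=0$ forces $Y_{b''}=1$. Since $1-y_b=2-s$, the induction hypothesis gives
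$$\mathbb E[(1-Y_z)\phi]=\frac{1-y_z}{2-s}\,\mathbb E[(1-Y_b)\,\phi(1,Z)]\le(1-y_z)\,\mathbb E[\phi(1,Z)]\le(1-y_z)\,\mathbb E[\phi].$$
This proves (3).

Now consider a pair $z$. If $x_z<1$, then $y_z=x_z$ and $Y_z$ indicates that $z\in A$. By Lemma 3, we may apply (3) to $\phi=N(z,A-z)$, obtaining
$$x_z\,\mathbb E[N(z,A)]\le x_z\,\mathbb E[N(z,A-z)]\le\mathbb E\big[\mathbf 1_{z\in A}\,N(z,A-z)\big].$$
If $x_z\ge1$, then $z\in A$ always, so the leftmost term is zero and is again at most the rightmost. Sum over $z$ and apply (1). ∎

### 5.2 Novelty-driven exposure maximization

The algorithm keeps a weight $w_z>0$ for each pair. Let $W_u=\sum_{z\in\mathcal E_u}w_z$, and let $c$ be the largest number in $(0,1]$ with $\sum_u\min(cW_u,k_u)\le k$. Define $x(w)\in\mathcal P$ by
$$x(w)_z=w_z\min(c,\,k_u/W_u)\qquad\text{for }z\in\mathcal E_u .$$

Let $\Delta=\max_{v,i}\nu_v(i,\emptyset)$, which bounds all novelties by (C1). We assume $\Delta>0$, since otherwise (C3) makes every feasible assignment a $1/\alpha$-approximation.

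> **Algorithm 1:** $\mathrm{NDEM}(T,\eta)$, with $0<\eta<1$
>
> 1. Set $w_z\leftarrow1$ for all $z\in\mathcal E$.
> 2. For $t=1,\dots,T$:
>    - Set $x^t\leftarrow x(w)$ and $A^t\leftarrow\mathrm{Round}(x^t)$.
>    - Draw a fresh RC-set $R^t=R_{v,g}$, with $v$ uniform in $V$ and $g$ a random world.
>    - For each $z\in R^t$, set $\gamma^t_z\leftarrow N_{v,g}(z,A^t)$ and $w_z\leftarrow w_z(1+\eta\gamma^t_z/\Delta)$.
> 3. Return $A^\tau$ for a uniformly random $\tau\in[T]$.

For $z\notin R^t$ put $\gamma_z^t=0$, which agrees with $N_{v,g}(z,A^t)$. Let $K=k\ln(e\,nh/k)$.

**Lemma 5.** *On every run and for every feasible assignment $O$,*
$$(1-\eta)\sum_{t=1}^T\sum_{z\in O}\gamma^t_z\le\sum_{t=1}^T\langle\gamma^t,x^t\rangle+\frac{\Delta K}{\eta}.$$

*Proof.* Let $\Psi_w(x)=\sum_zx_z(1+\ln(w_z/x_z))$, where zero coordinates contribute zero. Fix $w$ and put $x=x(w)$. For $z\in\mathcal E_u$ we have $\ln(w_z/x_z)=\lambda+\lambda_u$, where
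$$\lambda=-\ln c\ge0,\qquad\lambda_u=\ln\frac{c}{\min(c,k_u/W_u)}\ge0 .$$
Here $\lambda>0$ only if the budget constraint is tight at $x$, and $\lambda_u>0$ only if the constraint of $u$ is tight. Thus every $x'\in\mathcal P$ satisfies $\sum_z(x'_z-x_z)\ln(w_z/x_z)\le0$.

Let $w'_z=r_zw_z$ with $r_z>0$. Using $1+\ln\xi\le\xi$, we obtain for every $x'\in\mathcal P$
$$\Psi_{w'}(x')=\sum_zx'_z\ln\frac{w_z}{x_z}+\sum_zx'_z\Big(1+\ln\frac{r_zx_z}{x'_z}\Big)\le\Psi_w(x)+\sum_z(r_z-1)x_z .$$
Apply this with $x'=x^{t+1}$ in rounds $t<T$, and with $x'=\mathbf 1_O$ in round $T$. Telescoping gives
$$\sum_{z\in O}\sum_t\ln(1+\eta\gamma^t_z/\Delta)\le\Psi_{\mathbf 1}(x^1)+\frac\eta\Delta\sum_t\langle\gamma^t,x^t\rangle .$$
Let $s=\sum_zx^1_z\le k\le nh$. By concavity, $\Psi_{\mathbf 1}(x^1)\le s\ln(e\,nh/s)\le K$. The lemma follows because $\ln(1+\eta\xi)\ge(1-\eta)\eta\xi$ for $\xi\in[0,1]$. ∎

No RC-set is reused, so the instance may even change during the run. We prove the guarantee in that generality.

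**Theorem 3.** *Keep $V$, $H$ and the constraints fixed. In each round $t$, before $A^t$ is drawn, let an adversary who knows the earlier rounds choose the edges, the probabilities, and $(\alpha,\beta)$-certified scores with novelties at most $\Delta$. Let $F_t$ be the resulting objective, and draw $R^t$ from this instance. Then, for every fixed feasible $O$,*
$$\mathbb E\sum_{t=1}^TF_t(A^t)\ \ge\ \frac{1-\eta}{\alpha+\beta}\ \mathbb E\sum_{t=1}^TF_t(O)\ -\ \frac{n\Delta K}{\eta}.$$

*Proof.* Condition on the earlier rounds and on the instance of round $t$, whose expected novelty we denote by $N_t$. Then $x^t$ is fixed and $(v,g)$ is independent of $A^t$. So, given also $A^t$, the expectation of $n\gamma^t_z$ is $N_t(z,A^t)$. Lemma 4 and inequality (2) now give
$$n\,\mathbb E\langle\gamma^t,x^t\rangle\le\mathbb E F_t(A^t),\qquad \mathbb E F_t(O)\le\alpha\,\mathbb E F_t(A^t)+\beta n\,\mathbb E\sum_{z\in O}\gamma^t_z .$$
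Multiply the second inequality by $1-\eta$ and sum over $t$. Applying Lemma 5 and then the first inequality yields
$$(1-\eta)\,\mathbb E\sum_tF_t(O)\le(\alpha+\beta)\,\mathbb E\sum_tF_t(A^t)+\frac{\beta n\Delta K}{\eta}.$$
Divide by $\alpha+\beta$. ∎

### 5.3 Determining the sample size

We can now state the main result.

**Theorem 4.** *Consider an $(\alpha,\beta)$-certified instance and $\epsilon\in(0,1)$. With $\eta=\epsilon/2$ and*
$$T\ge\frac{4n\Delta K}{\epsilon^2\,\mathrm{OPT}},$$
*Algorithm 1 returns a feasible assignment $A$ with*
$$\mathbb E[F(A)]\ge\Big(\frac1{\alpha+\beta}-\epsilon\Big)\mathrm{OPT}.$$
*The choice $T=\lceil4nK/\epsilon^2\rceil$ always suffices. Apart from generating RC-sets, the algorithm needs $O\big((nh+\sum_t|R^t|)\log nh\big)$ arithmetic operations, at most $h(n+T)$ novelty evaluations, and storage for $O(nh)$ numbers.*

*Proof.* Take $F_t=F$ and an optimal $O$ in Theorem 3, and divide by $T$. Each of the two loss terms is at most $\frac\epsilon2\mathrm{OPT}$. If $(v,i)$ attains $\Delta$, then (C2) gives $\mathrm{OPT}\ge F(\{(v,i)\})\ge f_v(\{i\})\ge\Delta$. This justifies the explicit choice of $T$.

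For the running time, choose $\tau$ in advance. Only $A^\tau$ must be drawn in full. Every other round needs only $A^t\cap R^t$, so we draw bits only along the paths from the root to the leaves in $R^t$. This costs $O(|R^t|\log nh)$ if each $x_b$ is available in constant time.

Call $u$ *saturated* if $cW_u>k_u$. A node within the subtree of $\mathcal E_u$ stores the total weight of its leaves. Each higher node stores two sums: that of $k_u$ over its saturated users, and that of $W_u$ over its other users. Together with $c$, these values give any $x_b$ in constant time. One weight update or status change costs $O(\log nh)$.

Keep the saturated users in a max-heap with keys $k_u/W_u$. After a round, reclassify the users whose weights changed, using the old $c$. Weights only grow, so $c$ can only fall. Lower it until the budget constraint holds. The total $\sum_u\min(cW_u,k_u)$ is linear in $c$ between consecutive heap keys, and passing a key removes that user from the heap. A user enters the heap only at the start or when one of her weights changes, so removals are paid for by these events.

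Finally, computing $\Delta$ takes $nh$ novelty evaluations, and each round takes at most one per item. ∎

When $\Delta\le1$ and $k\le nh/2$, the bound on $T$ is of no larger order than the sample size in [1], although the guarantee there holds with high probability. With rational novelties, all weights have polynomial length, so the algorithm is also polynomial in the bit model. Theorems 2 and 4 together show that, unless NP = RP, the threshold for $(\alpha,\beta)$-certified instances is exactly $1/(\alpha+\beta)$ for all rational $\alpha,\beta\ge1$.

**Corollary 1.** *In any metric opinion space, run Algorithm 1 with nearest-neighbor novelty, $\eta=\epsilon/2$ and $T=\lceil4nK/\epsilon^2\rceil$. In expectation, its output achieves factor $1/3-\epsilon$ for $\mathrm{tour}$ and $\mathrm{st}$, factor $1/4-\epsilon$ for $\mathrm{mst}$, and factor $1/8-\epsilon$ for $\mathrm{wz}$, each relative to the optimum for that score.*

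*Proof.* The run depends on the novelty and not on the score. Apply Lemma 2 and Theorem 4. Doubling $\mathrm{st}$ does not affect ratios. ∎

### 5.4 Other propagation models

The guarantees use the cascade model only through Lemma 3, which holds more widely. Suppose item $i$ reaches the set $C_i(A_i)$. Here the $C_i$ are independent random monotone maps that can be simulated in polynomial time, with $S\subseteq C_i(S)$ and $C_i(\emptyset)=\emptyset$. A world is now a realization of these maps.

Suppose also that each $\sigma_{v,i}(S)=\Pr[v\in C_i(S)]$ is submodular. Mossel and Roch [23] prove this for threshold models with monotone submodular activation functions and independent uniform thresholds.

**Theorem 5.** *Under these assumptions, the approximation guarantees of Theorems 3 and 4 and Corollary 1 remain valid. Each round takes polynomial time when $\gamma^t_z$ is computed for all pairs by simulation in one random world.*

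*Proof.* We verify Lemma 3. Put $m_{v,i}(A)=\mathbb E[\nu_v(i,I_v(A)-i)]$. This quantity is non-increasing in $A$ and does not depend on $A_i$. By independence across items,
$$N((u,i),A)=\sum_v\big(\sigma_{v,i}(A_i+u)-\sigma_{v,i}(A_i)\big)\,m_{v,i}(A).$$
Both factors are non-negative and non-increasing in $A$, so $N$ is non-increasing.

Submodularity gives $\sum_{u\in A_i}(\sigma_{v,i}(A_i)-\sigma_{v,i}(A_i-u))\le\sigma_{v,i}(A_i)$. The left side of (1) is thus at most
$$\sum_{v,i}\sigma_{v,i}(A_i)\,m_{v,i}(A)=\sum_v\mathbb E\sum_{i\in I_v(A)}\nu_v(i,I_v(A)-i)\le F(A),$$
where the last step is (C2).

For (2), apply (C3) to $A$ and $O$ in a common world. The expected term for $v$ and $i$ is $\Pr[v\in C_i(O_i)\setminus C_i(A_i)]\,m_{v,i}(A)$. By monotonicity, this probability is at most $\sigma_{v,i}(A_i\cup O_i)-\sigma_{v,i}(A_i)$. By submodularity, that is at most $\sum_{u\in O_i}(\sigma_{v,i}(A_i+u)-\sigma_{v,i}(A_i))$. Summing gives (2). ∎

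## 6 Conclusions

Diversity of exposure can be approximated within a constant factor without a one-dimensional spectrum and without submodularity. A novelty certificate is enough, and nearest-neighbor distance provides one for four classical scores in every metric space. For the class of certified scores, the resulting factor is optimal unless NP = RP.

Several questions remain. The threshold for tours lies between $1/3$ and $(e-1)/(2e-1)$, and the one for spanning trees lies between $1/4$ and $(1-1/e)/2$. Our guarantees hold in expectation, and repetition does not directly give the same factors with high probability for scores that are hard to evaluate. The rounding relies on the nested form of the constraints, so general matroids are not covered. We have not evaluated the algorithm experimentally.

## References

[1] A. Matakos, C. Aslay, E. Galbrun, A. Gionis. Maximizing the diversity of exposure in a social network. *IEEE TKDE*; arXiv:1809.04393.

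[2] C. Aslay, A. Matakos, E. Galbrun, A. Gionis. Maximizing the diversity of exposure in a social network. *ICDM*, 2018.

[3] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[4] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[5] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[6] K. Garimella, A. Gionis, N. Parotsidis, N. Tatti. Balancing information exposure in social networks. *NeurIPS*, 2017.

[7] R. Becker, F. Corò, G. D'Angelo, H. Gilbert. Balancing spreads of influence in a social network. *AAAI*, 2020.

[8] M. Halldórsson, K. Iwano, N. Katoh, T. Tokuyama. Finding subsets maximizing minimum structures. *SIAM J. Discrete Math.*, 1999.

[9] M. Weitzman. On diversity. *Quarterly Journal of Economics*, 1992.

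[10] A. Gupta, V. Nagarajan, R. Ravi. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. arXiv:1012.4962.

[11] M. Böhm, J. Byrka, M. Lewandowski, J. Marcinkowski. Submodularity gaps for selected network design and matching problems. arXiv:2305.10935.

[12] D. Shmoys, K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. *IPCO*, 2008.

[13] A. Gupta, A. Kumar, M. Pál, T. Roughgarden. Approximation via cost sharing: simpler and better approximation algorithms for network design. *J. ACM*, 2007.

[14] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Operations Research*, 2012.

[15] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*, 2002.

[16] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 2015.

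[17] W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. *COLT*, 2010.

[18] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

[19] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. *FOCS*, 2001.

[20] J. Brown Kramer, J. Cutler, A. J. Radcliffe. Negative dependence and Srinivasan's sampling process. *Combin. Probab. Comput.*, 2011.

[21] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[22] S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021; numbering as in arXiv:2010.00970.

[23] E. Mossel, S. Roch. Submodularity of influence in social networks: from local to global. *SIAM J. Comput.*, 2010.
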